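# An Inaudible Majority: LPN-Hardness of Learning from a Nearly Unanimous Crowd without Repeated Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A popular way to avoid repeated labeling is to fit a model to singly-labeled data and use it in place of the crowd's majority vote. We show that no efficient method can do this in general, assuming that learning parity with noise (LPN) is subexponentially hard. We construct a crowd in which every teacher is a noiseless linear classifier in $d$ dimensions, every teacher is 99% accurate, and 99% of the teachers are right on every instance. Even when each teacher labels $d^{1-o(1)}$ random instances, this crowd is computationally indistinguishable from one whose teachers follow independent random rules. No efficient algorithm predicts its vote better than chance, or prunes worthless teachers that are mixed into it. The workload bound is tight up to a factor of $d^{o(1)}$, since $O(d)$ labels suffice to learn each teacher separately. We also prove a version for less accurate teachers under polynomial hardness of LPN, and unconditional lower bounds for statistical query algorithms.

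## 1 Introduction

When several teachers label the same instance, their majority vote suppresses noise and their disagreements expose the bad teachers. This is expensive, and in sources such as search logs it is unavailable. Dekel and Shamir [DS09] proposed to *simulate* it: train a classifier on all the singly-labeled data, and prune the teachers who often contradict it. Their analysis measures teachers against the limit of this classifier, and they ask for learning algorithms designed specifically for crowds.

This leaves a basic question open. Suppose that the majority vote is excellent. Can it be recovered efficiently when no two teachers ever see the same instance?

The answer is uninteresting if the teachers are themselves too complex to learn. We therefore let each teacher be a noiseless linear classifier in $\mathbb{R}^d$. There are then two easy solutions. With unlimited computation, one label per teacher is enough to learn from a large, nearly unanimous crowd. With $O(d)$ labels per teacher, we can learn each teacher by linear programming and let the copies vote. The appeal of crowdsourcing lies between these extremes, where computation is efficient and each teacher does a small part of the work.

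We show that, in the worst case, there is almost nothing between them. Assuming subexponential hardness of LPN, and with instances assigned at random, an efficient algorithm needs $d^{1-o(1)}$ labels *per teacher*, for any polynomial number of teachers. At that workload it still cannot tell whether any two teachers agree on 98% of the instances or on half of them.

The obstacle to proving this is that linear teachers always leak information. Suppose that a teacher $h$ with margin $\gamma$ gives labels $y,y'$ to independent unit vectors $x,x'$. Then
$$\mathbb{E}[yy'\langle x,x'\rangle]=\|\mathbb{E}[h(x)x]\|^2\ge\gamma^2 .$$
These terms cannot cancel across teachers. Once each teacher provides two labels, a large crowd of such teachers never looks like a sequence of coin flips. We must instead make the leak useless.

We do this in three steps. First, the true label is a secret parity, and each teacher approximates it using a private key, drawn from a large set of equivalent keys. A few labels then depend on the secret essentially only through the corresponding true labels. Second, we randomize the teachers so that their correlated mistakes can be reproduced, with exponentially small error, from true labels that carry *independent* noise. This is the step that permits a reduction from LPN. Third, we divide the instances into many topics, with fresh keys in each, so that a teacher labels only a few instances per key.

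After discussing related work, we describe the model in Sec. 2, state the results in Sec. 3, and prove the main theorems in Sec. 4. Sec. 5 lists limitations and open problems.

### 1.1 Related Work

The statistical case for pooling similar sources is made in [CKW08], and the case for labeling each example once in [KLA18]. Awasthi et al. [ABHM17] give efficient crowd algorithms with a small load per teacher, and identify good teachers who are not perfect. Their algorithms use repeated labeling. They also observe that learning is as hard as agnostic learning when all teachers share one function that is merely close to the target.

Daniely [Dan16] proved, under a random XOR assumption, that weak agnostic learning of halfspaces is hard at any constant noise rate. Tiegel [Tie23] proved hardness of agnostic learning from lattice assumptions. These results give hard crowds whose members cannot be learned even individually. Hardness for intersections of halfspaces [KS09] and for Massart noise [DKMR22] concerns labels that are not grouped by teacher. Other hardness results for several sources concern specially constructed concept classes [BBT+23], empirical risk minimization [DQ24], and chain-of-thought supervision [JMS+26]. To our knowledge, no earlier lower bound covers nearly identical linear teachers who each provide two or more labels.

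We borrow several ideas. Approximating parity by the sign of a low-degree polynomial goes back to [ABFR94], and is used for hardness of learning in [KKMS08, Dan16]. Equivalent private keys come from traitor tracing [BF99] and leakage-resilient cryptography [NS09]. Lemma 11 is a form of the leftover hash lemma [HILL99], and the statistical query bound ends with the usual second-moment argument for parities [Kea98, BFJ+94].

## 2 Setting and Notation

A *task* consists of a distribution $\mathcal{D}$ on an instance space $\mathcal{X}$, a feature map $\phi:\mathcal{X}\to\mathbb{R}^d$, and a ground truth $f:\mathcal{X}\to\{-1,+1\}$. A *crowd* is a list of teachers $h_1,\ldots,h_k$, fixed before any instance is drawn. A teacher is *linear with margin* $\gamma$ if, for some $v$ and all $x$, we have $h(x)=\mathrm{sign}\langle v,\phi(x)\rangle$ and $|\langle v,\phi(x)\rangle|\ge\gamma\|v\|\|\phi(x)\|$. Throughout, $k$ is any polynomial in $d$ with $k\ge d^2$.

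As in [DS09], let $e_t=\Pr_{\mathcal D}(h_t(x)\ne f(x))$ and $\bar e=\frac1k\sum_t e_t$. A *pruning algorithm* outputs a probability vector $p$ over the teachers, such as the uniform distribution on those it keeps. The error after pruning is $\bar e_p=\sum_t p_te_t$.

Each teacher labels $n$ independent draws from $\mathcal{D}$. We call $n$ the *workload*, and the $n$ labeled examples the teacher's *record*. In [DS09], each example goes to a uniformly random teacher. Up to $kn/2$ examples of that kind can be extracted from our records, except with probability $k\exp(-n/6)$, so the lower bounds apply to that model too.

Besides the records, the algorithm receives descriptions of $\mathcal{D}$ and $\phi$. It also receives an *audit set* of $n_0$ further random instances, labeled by $f$ with independent flips of probability $\eta$. Here $n_0$ is any polynomial in $d$, possibly zero.

An algorithm is *efficient* if it is a randomized circuit of size $\mathrm{poly}(d)$. A quantity is *negligible* if it is $d^{-\omega(1)}$. Two distributions are *indistinguishable* if every efficient algorithm has negligible advantage in telling them apart. Distances between distributions are in total variation, and $\log$ is base 2.

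The LPN problem at rate $\eta$ is to distinguish samples $(a,\langle s,a\rangle+\nu)$ from uniformly random pairs. The secret $s\in\mathbb{F}_2^r$ is uniform and shared by all samples, each $a\in\mathbb{F}_2^r$ is uniform, and each $\nu$ is Bernoulli$(\eta)$. We use two assumptions.

- *Polynomial LPN:* circuits of size $\mathrm{poly}(r)$ have advantage $r^{-\omega(1)}$.
- *Subexponential LPN:* for some $\theta\in(1/2,1)$ and all large $r$, circuits of size $2^{r^\theta}$ have advantage at most $2^{-r^\theta}$.

For constant $\eta$, the best known algorithms take time $2^{O(r/\log r)}$ [BKW03]. An assumption similar to the second is used in [YZ16].

## 3 Results

### 3.1 Agreement Can't Be Detected

Our crowds contain two kinds of teachers. *Informed* teachers are drawn with knowledge of $f$, and *guessers* are drawn without it. Given the task, all teachers are drawn independently.

For $I\subseteq\{1,\ldots,k\}$, let $\mathrm{Real}(I)$ be the distribution of the algorithm's input when the teachers in $I$ are informed and the others guess. Let $\mathrm{Null}$ be its distribution when everyone guesses and the audit labels are fair coins. Both include the random choice of the task and the crowd.

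**Theorem 1** *Fix a rational $\eta\in(0,1/12]$, let $\delta=4\eta$, and assume subexponential LPN at rate $\eta$. For all large $d$ there are a random task, distributions of informed and guessing teachers, a number $e^\star<\delta$, and a workload $n=d^{1-o(1)}$ such that the following holds for every $I$.*

*With probability $1-o(1)$:*

*(a) Every teacher is linear, with margin at least $d^{-1/2-o(1)}$.*

*(b) Every informed teacher has $e_t=e^\star\pm o(1)$ and $e_t\le\delta$. Every guesser has $e_t=1/2\pm o(1)$, and this remains true if $f$ is replaced by any classifier fixed before the guessers are drawn.*

*(c) On every instance, the fraction of teachers who are wrong is at most $\delta+(1-|I|/k)/2$.*

*Nevertheless, $\mathrm{Real}(I)$ and $\mathrm{Null}$ are indistinguishable. More precisely, for some constant $c>0$, circuits of size $d^{(\log d)^c}$ have advantage at most $d^{-(\log d)^c}$.*

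The crowd described in the abstract has $\delta=0.01$ and $I=\{1,\ldots,k\}$. Its majority vote equals $f$ everywhere, yet the vote cannot be predicted.

**Corollary 2** *In the setting of Thm. 1, an efficient algorithm that is given $\mathrm{Real}(I)$ and a fresh instance $x$ predicts $f(x)$ with probability at most $1/2$ plus a negligible term. For any fixed $t\in I$, it predicts $h_t(x)$ with probability at most $1/2+\delta+o(1)$.*

**Proof:** Enlarge the audit set by one example, withhold it, and test whether the algorithm predicts its label. Under Null, the test passes with probability $1/2$. If the algorithm predicts $f$ with probability $1/2+\Delta$, then under $\mathrm{Real}(I)$ it passes with probability $1/2+(1-2\eta)\Delta$. Hence $\Delta$ is negligible. The second claim follows from $e_t\le\delta$. ■

The second claim is a lower bound for multi-task and personalized learning. The tasks are all realizable, share their instance distribution, and have targets within $2\delta$ of one another. Still, efficient collaboration saves each user at most a factor of $d^{o(1)}$ in labels.

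### 3.2 Pruning Can't Help

**Corollary 3** *In the setting of Thm. 1, let $I$ be a uniformly random set of any prescribed size. Every efficient pruning algorithm satisfies $\mathbb{E}[\bar e_p]=\mathbb{E}[\bar e]\pm o(1)$.*

**Proof:** Draw $t\sim p$ and test whether $t\in I$. Under Null the input is independent of $I$, so the test passes with probability $|I|/k$. By Thm. 1, the expected weight of $I$ under $\mathrm{Real}(I)$ is $|I|/k\pm o(1)$. Now apply part (b). ■

For example, if a third of the teachers guess, the error stays above $1/6-o(1)$, although removing the guessers would reduce it to at most $\delta$.

### 3.3 Pruning Can Hurt

In [DS09], pruning is shown not to increase, up to a vanishing term, the disagreement with the limiting trained classifier. For the true error there is an unavoidable tradeoff.

Draw an extra guesser $h_0$, and add copies of it so that they form a tenth of the crowd. In crowd A, the other teachers guess and the ground truth is $h_0$. In crowd B, the other teachers are informed and the ground truth is $f$. In both crowds, the largest group of agreeing teachers is the right one to keep.

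**Corollary 4** *In the setting of Thm. 1, with no audit set, an efficient pruning algorithm that lowers the expected error of crowd A by $\Delta\ge0$ raises that of crowd B by at least $(1-2\delta)\Delta-o(1)$.*

**Proof:** The records of the copies can be generated without $f$. By Thm. 1, their expected total weight $\omega$ is therefore the same in both crowds, up to $o(1)$. By part (b), and again up to $o(1)$, the gain in A is $(\omega-0.1)/2$ and the loss in B is $(\omega-0.1)(1/2-e^\star)$. ■

### 3.4 Three Ways Out

Standard arguments show that the same crowds become easy when any one of three restrictions is lifted. The next proposition applies to Thm. 1 when $\delta\le0.01$ and $|I|\ge 2k/3$.

**Proposition 5** *Suppose that all teachers are linear, that at least two thirds have $e_t\le0.01$, that the rest have $e_t\ge0.4$, and that at most a fifth are wrong on any instance. The good teachers can be identified exactly, with probability $1-o(1)$:*

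*(a) efficiently, if all teachers label the same $O(\log k)$ random instances;*

*(b) efficiently and without repeated labels, with workload $O(d+\log k)$;*

*(c) with unlimited computation and without repeated labels, with workload $O(\log k)$.*

**Proof:** (a) Estimate all pairwise disagreement rates to within $0.05$. Keep a teacher if its estimated disagreement is below $0.2$ with more than half of the crowd.

(b) Fit a consistent halfspace to each record. All of these are within $0.01$ of their teachers [BEHW89]. Run (a) on the fitted halfspaces.

(c) Let $L(h)=\frac1k\sum_t\Pr(h\ne h_t)$. By assumption,
$$0.6\Pr(h\ne f)\le L(h)-L(f)\le\Pr(h\ne f).$$
Take one example from each teacher, and find a halfspace $\hat h$ with the fewest mistakes. Since $k\ge d^2$, uniform convergence gives $L(\hat h)\le L(f)+0.01+o(1)$, so $\Pr(\hat h\ne f)\le0.02$. Prune the teachers who contradict $\hat h$ on more than a fifth of their remaining labels. ■

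Part (b) shows that the workload in Thm. 1 is optimal up to a factor of $d^{o(1)}$. Part (c) is essentially the algorithm of [DS09] with the zero-one loss, so the obstacle is purely computational.

### 3.5 Controlling the Assignment

At small workloads, which include the constant workloads of [DS09], the lower bound survives even if the algorithm decides who labels what. Give the algorithm a pool of $\mathrm{poly}(d)$ random instances. It approaches each teacher at most once, with a batch of pool instances that nobody has labeled yet. It may choose the teacher and the batch using all earlier answers.

**Theorem 6** *For the crowds of Thm. 1, and under the same assumption, the indistinguishability statement and Corollaries 2–4 hold in this model when batches have size at most $\sqrt{\log d}$.*

### 3.6 Weakening the Assumption

If informed teachers need only be slightly better than chance, polynomial hardness suffices.

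**Theorem 7** *Assume polynomial LPN at rate $\eta=1/12$, and fix $c\in(0,1)$. For all large $d$ there are a random task, distributions of linear informed and guessing teachers, and a workload $n\ge d^{1-c}$ such that $\mathrm{Real}(I)$ and $\mathrm{Null}$ are indistinguishable for every $I$. If all teachers are informed, then with probability $1-o(1)$ each has $e_t\le1/2-d^{-c}$ and the majority vote equals $f$ everywhere.*

For statistical query algorithms [Kea98], no assumption is needed. Here the crowd is a population of teachers, and a query may inspect a whole record. A *record query* is a function $\Phi$ from records to $[-1,1]$. It is answered, to within a given tolerance, by the expectation of $\Phi$ on the record of a random teacher.

**Theorem 8** *Consider either of the following settings, with $d$ large:*

*(a) $\delta=2^{-(\log d)^c}$ for a fixed $c\in(0,1)$, with suitable $n=d^{1-o(1)}$ and $Q=d^{\omega(1)}$;*

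*(b) $\delta=\frac12-\frac1{12\sqrt r}$, $n=\lfloor d/100\rfloor$ and $Q=2^{r/40}$, for an integer $r$ with $25\log d\le r\le d^{1/4}$.*

*There is a random task with a population of linear teachers such that, with probability $1-o(1)$, at most a $\delta$ fraction of the teachers are wrong on each instance, and all but a $1/Q$ fraction have error at most $\delta$. Every algorithm that makes at most $Q$ record queries of tolerance $1/Q$, at workload $n$, outputs a classifier with expected error at least $1/2-1/Q$ for some valid answers.*

## 4 Proofs of Results from Sec. 3

All the theorems use one construction. Its parameters are positive integers $r,B,J$, an odd degree $q\le M:=4r+1$, and a rate $\eta\in[0,1/12]$. A bit $y$ stands for the label $(-1)^y$, bits are added modulo 2, and $|u|$ is the Hamming weight of a binary vector $u$.

We start with an approximation of parity. Let $\Lambda$ be the set of $q$ consecutive integers centered at $2r$, and let
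$$P(N)=\pm\prod_{i\in\Lambda}(2N-2i-1).$$
At integers, $P$ takes odd integer values. It changes sign between $N$ and $N+1$ exactly when $N\in\Lambda$. Choose the leading sign so that $\mathrm{sign}\,P(N)=(-1)^N$ on $\Lambda\cup(\Lambda+1)$, and define the bit $\pi(N)$ by $\mathrm{sign}\,P(N)=(-1)^{\pi(N)}$. For $w,u,c\in\mathbb{F}_2^M$, let
$$\psi(w,u,c)=\pi(N)+|u|\bmod 2,\qquad\text{where } N=|(w\wedge c)+u|$$
and $\wedge$ is the coordinatewise product.

**Lemma 9** *For any $w,c$ and uniform $u$,*
$$\mathbb{E}_u(-1)^{\psi(w,u,c)+\langle w,c\rangle}=\beta:=\Pr(\mathrm{Bin}(4r,1/2)\in\Lambda).$$
*Moreover, $\beta\ge1/\sqrt{8r}$ and $\beta\ge1-2\exp(-q^2/(8r))$.*

**Proof:** Since $N\equiv\langle w,c\rangle+|u|$, the exponent is $\pi(N)+N$ modulo 2. Also, $N\sim\mathrm{Bin}(M,1/2)$. Write $N$ as $N'\sim\mathrm{Bin}(4r,1/2)$ plus a fair bit. Given $N'$, the mean of $(-1)^{\pi(N)+N}$ is 1 if $N'\in\Lambda$ and 0 otherwise. The two bounds follow from $\binom{4r}{2r}\ge2^{4r}/\sqrt{8r}$ and from Hoeffding's inequality. ■

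**The task.** Draw a matrix $G\in\mathbb{F}_2^{M\times r}$ and vectors $g_1,\ldots,g_J\in\mathbb{F}_2^r$, which are public. Draw secrets $s_1,\ldots,s_B\in\mathbb{F}_2^r$. All of these are uniform and independent.

An instance is a triple $x=(b,a,z)$. Under the distribution $\mathcal{D}_0$, the three parts are independent: the *topic* $b\in\{1,\ldots,B\}$ and the vector $a\in\mathbb{F}_2^r$ are uniform, and $z\in\mathbb{F}_2^J$ has independent Bernoulli$(2\eta(1-\eta))$ entries. Let $\mathcal{D}$ be $\mathcal{D}_0$ conditioned on $a\ne0$ and $|z|\le3\eta J$, and let $\mathcal{X}$ be its support. The true label is $\langle s_b,a\rangle$. With $c=Ga$, and $\mathbf{1}_b$ the $b$-th basis vector of $\mathbb{R}^B$, the features are
$$\phi(x)=\mathbf{1}_b\otimes\Big((-1)^{\langle g_j,a\rangle+z_j}\Big)_{j\le J}\otimes\Big(\prod_{i\in S}(-1)^{c_i}\Big)_{S\subseteq\{1,\ldots,M\},\,|S|\le q}.$$
Thus $d=Bd_0$, where $d_0=J\sum_{i\le q}\binom Mi\le J(M+1)^q$. Larger dimensions are obtained by appending zeros.

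**The teachers.** A teacher holds an independent key $(j,w,u)$ for each topic $b$. The index $j\in\{1,\ldots,J\}$ and the mask $u\in\mathbb{F}_2^M$ are uniform and independent. A guesser draws $w\in\mathbb{F}_2^M$ uniformly. An informed teacher draws $w$ uniformly subject to
$$G^\top w=s_b+g_j. \tag{1}$$
Either kind of teacher labels $(b,a,z)$ by
$$\psi(w,u,Ga)+\langle g_j,a\rangle+z_j. \tag{2}$$
The matrix $G$ has rank below $r$ with probability at most $2^{r-M}$. In that event, we let informed teachers guess.

**Lemma 10** *Fix a task in which $G$ has rank $r$, and let $\xi=4\sqrt{r/B}$.*

*(a) Every teacher is linear, with margin at least $d^{-1/2}(2M)^{-q}$.*

*(b) For each $x\in\mathcal{X}$, a random informed teacher has $\mathbb{E}[h(x)f(x)]=\beta(1-2|z|/J)\ge\beta(1-6\eta)$. A random guesser has $\mathbb{E}[h(x)]=0$.*

*(c) For any fixed classifier $f'$, a random teacher's correlation $\mathbb{E}_x[h(x)f'(x)]$ is within $\xi$ of its mean, except with probability $2\exp(-8r)$.*

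*(d) If $k\ge d$ and $B\le2^r$, then except with probability $2\exp(-5r)$, the average $\frac1k\sum_th_t(x)f(x)$ is within $\xi$ of its mean for all $x\in\mathcal{X}$.*

**Proof:** (a) We have $2N=M-\sum_i(-1)^{w_ic_i+u_i}$. Each factor of $P$ is therefore affine in the variables $(-1)^{c_i}$, with coefficients of total absolute value at most $2M$. So $P(N)$ is a multilinear polynomial in these variables, of degree at most $q$, with coefficients of total absolute value at most $(2M)^q$. For each topic $b$, place these coefficients, multiplied by $(-1)^{|u|}$, in the block $(b,j)$ of a vector $v$ that is zero elsewhere. Then $\mathrm{sign}\langle v,\phi(x)\rangle$ is the label in Eq. (2), and $|\langle v,\phi(x)\rangle|\ge1$. Finally, $\|v\|\le\sqrt B(2M)^q$ and $\|\phi(x)\|=\sqrt{d_0}$.

(b) By Lemma 9, the mean of $h(x)$ given $(j,w)$ is $\beta(-1)^{\langle w,Ga\rangle+\langle g_j,a\rangle+z_j}$. For an informed teacher, Eq. (1) turns the exponent into $\langle s_b,a\rangle+z_j$. For a guesser, $\langle w,Ga\rangle$ is a fair bit, because $Ga\ne0$.

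(c) The correlation is an average of $B$ independent variables in $[-1,1]$, so Hoeffding's inequality applies.

(d) For one instance, the failure probability is at most $2\exp(-8rk/B)\le2\exp(-8rJ)$. There are at most $B2^{r+J}\le2^{3rJ}$ instances. ■

Next we determine what a teacher reveals within one topic. From here on we work with $\mathcal{D}_0$, and account for the conditioning later. Fix a positive integer $\ell\le r/4$. Call a list of $m\le\ell$ instances $(b,a_i,z^i)$ with a common topic a *regular group* if $a_1,\ldots,a_m$ are linearly independent. Let $A$ be the matrix with columns $a_i$, and let $C=GA$. The true labels of the group are $A^\top s_b$.

A *channel* is a stochastic matrix indexed by $\mathbb{F}_2^m$, with rows for inputs and columns for outputs. Let $\Psi(w,u)=(\psi(w,u,Ga_i))_{i\le m}$, and for uniform $w,u$ define the channel
$$W(y,y')=\Pr\big(\Psi(w,u)=y'\;\big|\;C^\top w=y\big).$$
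If $C$ has rank below $m$, let $W$ have uniform rows. Put $\sigma_j=A^\top g_j$ and $\zeta_j=(z^i_j)_{i\le m}$, and define the channel
$$K(y,y')=\frac1J\sum_{j=1}^JW(y+\sigma_j,\;y'+\sigma_j+\zeta_j). \tag{3}$$
It depends only on the group and the public parameters.

**Lemma 11** *Fix a regular group with topic $b$. In expectation over the task, the law of an informed teacher's labels on the group is within $2^{-r}$ of $K(A^\top s_b,\cdot)$. In the same sense, the law of a guesser's labels is within $2^{-r}$ of the output of $K$ on a uniform input.*

**Proof:** Let $F_{y'}(w)=\Pr_u(\Psi(w,u)=y')$, with Fourier coefficients $\hat F_{y'}(c)=\mathbb{E}_w[F_{y'}(w)(-1)^{\langle w,c\rangle}]$. These functions depend on $G$ only through $C$.

Suppose that $G$ has rank $r$. The uniform law on $\{w:G^\top w=s\}$ has density $\sum_a(-1)^{\langle a,s\rangle+\langle w,Ga\rangle}$ with respect to the uniform law on $\mathbb{F}_2^M$. Hence
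$$\Pr(\Psi=y'\mid G^\top w=s)=\sum_{a\in\mathbb{F}_2^r}(-1)^{\langle a,s\rangle}\hat F_{y'}(Ga).$$
The same identity for $C$ shows that the terms with $a\in\mathrm{span}(A)$ sum to $W(A^\top s,y')$. Let $R_{y'}$ be the sum of the other terms, an expression that is defined for every $G$.

Now let $G$ and $s$ be uniform and independent. Given $C$, the vector $Ga$ is uniform for each $a\notin\mathrm{span}(A)$. By orthogonality of characters in $s$, and then Parseval's identity,
$$\mathbb{E}[R_{y'}^2\mid C]=\sum_{a\notin\mathrm{span}(A)}\mathbb{E}[\hat F_{y'}(Ga)^2\mid C]\le2^{r-M}\,\mathbb{E}_w[F_{y'}^2]\le2^{r-M}\,\mathbb{E}_w[F_{y'}].$$
The functions $F_{y'}$ sum to 1, so the Cauchy–Schwarz inequality gives
$$\sum_{y'}\mathbb{E}|R_{y'}|\le2^{(m+r-M)/2}\le2^{-r}.$$
Allowing for a rank-deficient $G$, the expected distance between the law of $\Psi$ and $W(A^\top s,\cdot)$ is at most $2^{-r-1}+2^{r-M}\le2^{-r}$.

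For an informed teacher with index $j$, apply this with $s=s_b+g_j$, which is uniform and independent of $G$. The teacher's labels are $\Psi+\sigma_j+\zeta_j$, and averaging over $j$ gives Eq. (3).

For a guesser, if $G$ has rank $r$, then $C^\top w$ is uniform and independent of $j$. The two laws then coincide. ■

Simulating $K$ directly would require noiseless parities, which the reduction does not have. The next lemma removes this difficulty. Let $T$ be the channel that flips each bit independently with probability $\eta$.

**Lemma 12** *Suppose that $\eta>0$ and $J\ge2r(2/\eta)^{2\ell}$. Fix $G$ and the vectors $a_i$ of a regular group. With probability at least $1-2^{-r}$ over the $g_j$ and the $z^i$, the matrix $V=T^{-1}K$ is a channel.*

**Proof:** The pairs $(\sigma_j,\zeta_j)$ are i.i.d. Each $\sigma_j$ is uniform and independent of $\zeta_j$, and $\zeta_j$ is distributed as a sum $\nu+\nu'$ of two independent vectors of Bernoulli$(\eta)$ bits.

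Consider the mean channel $\bar K=\mathbb{E}K$. On input $y$, it forms the uniform vector $Y=y+\sigma_j$, draws $Y'\sim W(Y,\cdot)$, and outputs
$$Y'+\sigma_j+\zeta_j=y+\nu+(Y+Y'+\nu').$$
The law of $Y+Y'$ does not depend on $y$. Thus $\bar K=T\bar V$, where $\bar V$ is the channel that adds $Y+Y'+\nu'$. Because of $\nu'$, every entry of $\bar V$ is at least $\eta^m$.

By Hoeffding's inequality, all entries of $K-\bar K$ are at most $(\eta/2)^m$ in absolute value, except with probability
$$2\cdot4^m\exp\big(-2J(\eta/2)^{2m}\big)\le2\cdot4^m\exp(-4r)\le2^{-r}.$$
The matrix $T^{-1}$ is the $m$-th tensor power of $\frac1{1-2\eta}\begin{pmatrix}1-\eta&-\eta\\-\eta&1-\eta\end{pmatrix}$. Each of its rows has sum 1 and absolute sum $(1-2\eta)^{-m}\le2^m$. It follows that the rows of $V$ sum to 1, and that $V=\bar V+T^{-1}(K-\bar K)$ has nonnegative entries. ■

The identity $K=TV$ is exact. This matters because $J\le d$, so an efficient algorithm can detect the difference between $K$ and $\bar K$.

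We can now give the reduction. Let
$$\varepsilon=B\Big(\frac{3n}{B\ell}\Big)^{\ell}+4(B+n)2^{-r/2}. \tag{4}$$

**Lemma 13** *Suppose that $\eta>0$ is a rational constant and $J\ge2r(2/\eta)^{2\ell}$. There is a randomized procedure, running in time $\mathrm{poly}(k,n,n_0,d,M^\ell)$, that takes $I$ and $kn+n_0$ pairs from $\mathbb{F}_2^r\times\mathbb{F}_2$. Its output is within $k\varepsilon+2n_02^{-r}$ of $\mathrm{Real}(I)$ if the pairs are LPN samples, and within the same distance of $\mathrm{Null}$ if they are uniform.*

**Proof:** Draw the public parameters and uniform offsets $s'_1,\ldots,s'_B\in\mathbb{F}_2^r$. For each input pair $(a,y)$, draw $b$ and $z$ as in $\mathcal{D}_0$, and give the instance $(b,a,z)$ the provisional label $y+\langle s'_b,a\rangle$.

If the input has LPN secret $s$, then the vectors $s_b=s+s'_b$ are independent and uniform, and the provisional labels are the true labels with independent flips. If the input is uniform, the provisional labels are fair coins.

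Use $n_0$ of these examples as the audit set, and give $n$ to each teacher. For teachers outside $I$, replace the provisional labels by fresh coins. Split each teacher's instances into groups by topic. If a group is regular and its matrix $V$ is a channel, pass the group's provisional labels through $V$. Otherwise, label the group arbitrarily.

To compute $W$, find the joint law of the $m$ counts $N_i=|(w\wedge Ga_i)+u|$ and of $|u|\bmod2$, by dynamic programming over the $M$ coordinates. There are $2(M+1)^m$ states, and they determine both $\Psi$ and $C^\top w$. So within the stated time we can compute $V$ exactly and sample from it with error $2^{-r}$.

Condition on the task and on all the instances. Different groups then have independent labels, both in the simulation and in the target distribution. Consider a regular group for which $V$ is a channel. If the provisional labels are noisy true labels, the output has law $(TV)(A^\top s_b,\cdot)=K(A^\top s_b,\cdot)$. If they are coins, the output has the law of $K$ on a uniform input, because $T$ preserves the uniform distribution. These are the two laws in Lemma 11.

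It remains to add up the errors. For a given teacher and topic, the group has more than $\ell$ members with probability at most $\binom n\ell B^{-\ell}\le(3n/(B\ell))^\ell$. A group of at most $\ell$ members is linearly dependent with probability at most $2^{\ell-r}$. Lemma 11, Lemma 12 and the sampling error contribute $2^{-r}$ each. These last four terms total at most $4\cdot2^{-r/2}$. Finally, replacing $\mathcal{D}$ by $\mathcal{D}_0$ costs at most $2^{-r}+\exp(-2\eta^2J)\le2\cdot2^{-r}$ per instance. Summing over the $kB$ groups and the $kn+n_0$ instances proves the lemma. ■

**Proof of Thm. 1:** Fix $\alpha$ with $1/2<\alpha<\min(\theta,0.6)$, and set
$$\ell=\lceil\sqrt r\rceil,\qquad B=2^{\lceil r^\alpha\rceil},\qquad n=B2^{-\ell},\qquad J=\lceil2r(2/\eta)^{2\ell}\rceil .$$
Let $q$ be the least odd integer with $q^2\ge8r\ln(2/\eta)$. Given $d$, take the largest $r$ with $Bd_0\le d$.

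Each of $d_0$, $(2M)^q$ and $M^\ell$ is $2^{O(\sqrt r\log r)}=B^{o(1)}$. Therefore $\log d=(1+o(1))r^\alpha$, $n=d^{1-o(1)}$ and $\xi=o(1)$. Part (a) follows from Lemma 10(a).

By Lemma 9, $\beta\ge1-\eta$. On each instance, a random informed teacher therefore errs with probability at most
$$\frac{1-(1-\eta)(1-6\eta)}2\le3.5\eta .$$
Its expected error is $e^\star=\frac12\big(1-\beta(1-2\,\mathbb{E}_{\mathcal D}|z|/J)\big)\le3.5\eta$. Parts (b) and (c) now follow from Lemma 10(b)–(d), with a union bound over the $k=2^{o(r)}$ teachers.

For large $r$ we have $(3n/(B\ell))^\ell\le2^{-r}$, so the error in Lemma 13 is at most $2^{-r/3}$. Choose $c>0$ with $\alpha(1+c)<\theta$. Suppose that, for infinitely many $d$, some distinguisher has size and inverse advantage at most $d^{(\log d)^c}$. Composing it with Lemma 13 gives an LPN distinguisher with size and inverse advantage $2^{o(r^\theta)}$. This contradicts the assumption. ■

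**Proof of Thm. 6:** Let the pool have size $U=\mathrm{poly}(d)$, and let $n'=\lfloor\sqrt{\log d}\rfloor$. Then $n'\le\ell$ and $n'\log U=O(r^{0.9})$.

Generate the pool and its provisional labels as in Lemma 13, and keep those labels hidden. Answer each batch by splitting it into topics and treating the groups as in that lemma. No instance is used twice. So, given the task and the pool, the provisional labels of a new batch are independent of the algorithm's view. In the real interaction, the keys of a new teacher are likewise independent of that view.

For a list of at most $n'$ distinct pool positions that share a topic, define its *defect* as the distance between the real and simulated laws of its labels, given the task and the pool, summed over the two kinds of teachers. Lists that do not share a topic have defect zero. The proof of Lemma 13 bounds the expected defect of each fixed list by $8\cdot2^{-r/2}$. The largest defect therefore has expectation at most
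$$8(U+1)^{n'}2^{-r/2}=2^{-r/2+o(r)}.$$
The algorithm requests at most $kn'$ groups. Coupling the two interactions group by group, and adding the cost of replacing $\mathcal{D}$ by $\mathcal{D}_0$, gives total distance at most $2^{-r/3}$. The rest of the proof of Thm. 1, and the proofs of the corollaries, are unchanged. ■

**Proof of Thm. 7:** Fix an integer $L\ge5/c$, and set $q=1$, $J=r^2$, $B=r^L$ and $n=r^{L-1}$. Take the largest $r$ with $Bd_0=r^{L+2}(4r+2)\le d$. For large $d$ we have $d\le7r^{L+3}$ and $d^c\ge r^5$, so $n\ge d^{1-c}$. Also,
$$\beta(1-6\eta)-\xi\ge\frac1{2\sqrt{8r}}-\frac4{r^2}\ge2d^{-c},$$
so Lemma 10 gives the stated properties of the crowd.

Suppose that an efficient distinguisher has inverse polynomial advantage for infinitely many $d$. For any constant $\ell\ge3$ and all large $r$, Lemma 13 applies, runs in polynomial time, and has error at most $kr^{L-\ell}+2^{-r/3}$. The crowd does not depend on $\ell$, so we may choose $\ell$ to make this error less than a quarter of the advantage. This contradicts polynomial LPN. ■

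**Proof of Thm. 8:** Set $\eta=0$, $J=1$ and $\ell=\lfloor r/4\rfloor$, and let the population be the distribution of informed teachers.

For (a), choose constants with $(1+\alpha c)/2<\alpha'<\alpha<1$, which is possible because $c<1$. Let $B=2^{\lceil r^\alpha\rceil}$ and $n=\lfloor B\ell/6\rfloor$, and let $q$ be the least odd integer above $r^{\alpha'}$. Take the largest $r$ with $Bd_0\le d$, and put $Q=2^{r/40}$. Then $\log d=(1+o(1))r^\alpha$, $n=d^{1-o(1)}$ and $Q=d^{\omega(1)}$. Both $\xi$ and $1-\beta\le2\exp(-r^{2\alpha'-1}/8)$ are $o(\delta)$.

For (b), let $q=1$ and $B=\lfloor d/(4r+2)\rfloor$. For large $d$ we have $n\le B\ell/6$ and $\beta-\xi\ge\beta/2\ge1/(6\sqrt r)$.

In both cases, Lemma 10 gives the stated accuracy of the teachers. In both cases we also have $B\le2^{r/25}$, so Eq. (4) gives $\varepsilon\le2^{-r/5}$ for large $d$.

Fix a query $\Phi$ that may depend on the public parameters but not on the secrets $\mathbf{s}=(s_1,\ldots,s_B)$. Let $\mu_{\mathbf s}$ be its mean for an informed teacher, and $\mu_0$ its mean for a guesser.

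Let $X\sim\mathcal{D}_0^n$, and let $y_{\mathbf s}(X)$ be its vector of true labels. If all topic groups of $X$ are regular, let $\tilde\Phi(X,y)$ be the mean of $\Phi$ when $y$ is passed through $K$ group by group. Otherwise let $\tilde\Phi(X,y)=0$. With $y$ uniform, put
$$\Gamma(X,\mathbf s)=\tilde\Phi(X,y_{\mathbf s}(X))-\mathbb{E}_y\tilde\Phi(X,y).$$
Apply Lemma 11 to each kind of teacher, and count errors as in Lemma 13. Lemma 12 is not needed, and the conditioning on $z$ is vacuous. We get, in expectation over the task,
$$\mathbb{E}\big|\mu_{\mathbf s}-\mu_0-\mathbb{E}_X\Gamma(X,\mathbf s)\big|\le4\varepsilon .$$

Let $X'$ be an independent copy of $X$. If either has an irregular group, then $\Gamma(X,\mathbf s)\Gamma(X',\mathbf s)=0$. If their vectors $a$ are jointly linearly independent within every topic, then $y_{\mathbf s}(X)$ and $y_{\mathbf s}(X')$ are independent and uniform over the choice of $\mathbf s$, and the product has mean zero. The remaining case has probability at most $B2^{2\ell-r}$. Since $|\Gamma|\le2$,
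$$\mathbb{E}_{\mathbf s}\big(\mathbb{E}_X\Gamma(X,\mathbf s)\big)^2\le4B2^{-r/2}\le\varepsilon .$$
Hence $\mathbb{E}|\mu_{\mathbf s}-\mu_0|\le5\sqrt\varepsilon$.

Now run the algorithm, answering each query by its value $\mu_0$. The queries and the output are independent of $\mathbf s$. Since $a\ne0$ under $\mathcal{D}$, the output has expected error exactly $1/2$. By Markov's inequality and a union bound, all the answers are valid except with probability $5Q^2\sqrt\varepsilon\le1/Q$. An oracle that returns $\mu_0$ whenever this is valid, and $\mu_{\mathbf s}$ otherwise, therefore forces expected error at least $1/2-1/Q$. ■

## 5 Conclusions and Future Research

Repeated labeling is usually discussed as a statistical expense. Our results show that it also has computational value. Under subexponential LPN, there are nearly unanimous crowds of linear teachers for which a logarithmic number of shared instances achieves what $d^{1-o(1)}$ random, unshared instances per teacher cannot.

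The results have limits, each of which suggests a question. First, our ground truth is close to a linear classifier but is not one. This is necessary, since for a linear truth the algorithm of [DGT19] would achieve error close to $\delta$. Our instance distribution is also artificial, and it would be useful to know the weakest distributional assumption under which the vote can be simulated. Second, the time lower bound for nearly unanimous crowds is only quasi-polynomial. Third, an algorithm that controls the assignment can defeat our construction with $d^{o(1)}$ labels per teacher, by keeping each teacher within one topic. Thm. 6 rules out only workloads up to $\sqrt{\log d}$. We do not know whether such control permits a workload far below $d$ for every crowd of linear teachers.
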